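# A short convergence proof for MISSO by lifting the stochastic surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

MISSO is an incremental Majorization-Minimization (MM) scheme whose surrogates are Monte Carlo averages. Karimi and Moulines showed that its objective values converge almost surely and that its iterates are asymptotically stationary. We derive both conclusions from one telescoping inequality. The idea is to add to each sampled surrogate twice its own approximation error. This leaves the iterates unchanged and restores majorization. It also makes the distance from the surrogate to the objective dominate the Monte Carlo error, gradient included. The proof then needs no almost-supermartingale lemma and no estimate of the age of the stored surrogates. Two hypotheses are stated in the form in which the original proof uses them, and short examples show that the theorem fails under their weaker literal reading.

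## 1 Introduction

Consider the finite-sum problem

$$\min_{\theta\in\Theta}\Big[f(\theta)\triangleq\sum_{i=1}^N f_i(\theta)\Big],\tag{1}$$

where $\Theta\subset\mathbb R^n$ is convex and the $f_i$ are differentiable and bounded below, but need not be convex. The MISO algorithm [Mairal, 2015] stores one upper bound for each $f_i$, refreshes some of these bounds at the current point, and minimizes their sum. In latent variable models the bounds are often intractable integrals. The MISSO algorithm of [Karimi and Moulines], hereafter KM, replaces them by Monte Carlo averages. Theorem 1 of KM establishes its convergence.

A sampled surrogate need not be an upper bound, and it stays in memory for a random time. KM therefore follow two aggregate surrogates, one exact and one sampled. They control the difference by computing the law of the last refresh time and exchanging a double sum, and they repeat this estimate for the gradients. A separate lemma, in the spirit of [Robbins and Siegmund, 1971], then gives convergence.

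The scheme was extended to nonsmooth problems, with non-asymptotic bounds, in [Karimi et al., 2022]. We do not treat that extension. Rates for exact surrogates appear in [Karimi et al., 2019, Powell and Lyu, 2024]. Approximate surrogates are analyzed through quasi-martingales in the online setting by [Mensch et al., 2017], and through summable uniform errors for non-incremental Monte Carlo MM by [Buser et al., 2026].

In this contribution, we remove the bookkeeping of stored errors. A surrogate sampled with error $\varepsilon$, measured uniformly on values and gradients, is *lifted* by the constant $2\varepsilon$. One $\varepsilon$ makes it an upper bound again. The other keeps it at least $\varepsilon$ above the exact surrogate. Hence, when the lifted bound becomes tight at the iterates, the stored error must be small too. Each error is paid for once, when it is drawn, and its lifetime never enters the proof.

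The descent argument that follows the lifting is that of [Mairal, 2015, Propositions 2.5 and 3.1] for exact surrogates. Shifting an approximate value to obtain a one-sided bound is familiar from inexact oracles [Devolder et al., 2014], and upper bounds that do not touch the objective are used in [Parizi et al., 2015]. What we add is the use of the shift to absorb the stored value and gradient errors into Mairal's gap. We know of no earlier proof that does so.

## 2 Incremental minimization of a nonconvex finite sum

Write $[\![N]\!]=\{1,\dots,N\}$, and let $\mathcal T(\Theta)$ be a neighborhood of $\Theta$.

**M 1.** *Each $f_i$ is continuously differentiable on $\mathcal T(\Theta)$.*

**M 2.** *Each $f_i$ is bounded below on $\Theta$.*

Put $f_*\triangleq\inf_\Theta f$. For each $i\in[\![N]\!]$ and $\theta\in\Theta$ we are given a surrogate $f_{i,\theta}$, with gap $h_{i,\theta}\triangleq f_{i,\theta}-f_i$, such that:

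**S.1** $f_{i,\theta}$ is continuously differentiable on $\mathcal T(\Theta)$.

**S.2** $h_{i,\theta}\ge0$ on $\Theta$, $h_{i,\theta}(\theta)=0$ and $\nabla h_{i,\theta}(\theta)=0$.

Stationarity also requires smooth gaps.

**S.3** There are $L,\rho>0$ such that every $h_{i,\theta}$ is nonnegative and has an $L$-Lipschitz gradient on $\{\vartheta:\operatorname{dist}(\vartheta,\Theta)<\rho\}$.

**Definition 1.** A sequence $(\theta^k)$ in $\Theta$ satisfies the *Asymptotic Stationary Point Condition* if $\liminf_{k\to\infty}s(\theta^k)\ge0$, where

$$s(\theta)\triangleq\inf_{\vartheta\in\Theta\setminus\{\theta\}}\frac{\langle\nabla f(\theta),\vartheta-\theta\rangle}{\|\vartheta-\theta\|}.$$

### 2.1 The MISSO scheme and its lifted surrogates

Suppose that $f_{i,\theta}(\vartheta)=\int r_{i,\theta}(z,\vartheta)\,P_{i,\theta}(\mathrm dz)$, where $P_{i,\theta}$ is a probability measure and $r_{i,\theta}$ is differentiable in $\vartheta$. A batch $z^1,\dots,z^M$ targeting $P_{i,\theta}$, drawn directly or by MCMC, gives the sampled surrogate

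$$\hat f_{i,\theta}(\vartheta)\triangleq\frac1M\sum_{m=1}^M r_{i,\theta}(z^m,\vartheta).$$

Its *error* is

$$\varepsilon\triangleq\sup_\Theta|\hat f_{i,\theta}-f_{i,\theta}|+\sup_\Theta\|\nabla\hat f_{i,\theta}-\nabla f_{i,\theta}\|.\tag{2}$$

**Algorithm 1** (MISSO, from KM).

*Initialization.* Fix $\theta^0\in\Theta$. For every $i$, store a sampled surrogate $\hat a_i^0$ of $f_i$ at $\theta^0$, using $M_0$ draws.

*Iteration $k\ge1$.*

1. Independently of the past, choose $I_k$ uniformly among the subsets of $[\![N]\!]$ of size $p$.
2. For $i\in I_k$, let $\hat a_i^k$ be a new sampled surrogate of $f_i$ at $\theta^{k-1}$, using $M_k$ draws. For $i\notin I_k$, keep $\hat a_i^k=\hat a_i^{k-1}$.
3. Choose $\theta^k\in\arg\min_\Theta\sum_{i=1}^N\hat a_i^k$.

As in KM, the algorithm is taken to be well defined: minimizers exist, and the iterates and errors are measurable functions of the draws made so far. We write $\mathbb E_{i,\theta}$ for expectation over a batch sampled for $f_i$ at $\theta$, given the past.

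**M 3.** *There is $C<\infty$ such that $\mathbb E_{i,\theta}[\varepsilon]\le CM^{-1/2}$ for all $i$, $\theta$ and $M$.*

**M 4.** *The batch sizes satisfy $\sum_{k\ge0}M_k^{-1/2}<\infty$.*

**Lemma 1.** *Assume M1, S.1 and S.2. Let $\hat f_{i,\theta}$ have error $\varepsilon<\infty$, and define its lift by $g\triangleq\hat f_{i,\theta}+2\varepsilon$. Then:*

*(a) $g\ge f_i$ on $\Theta$, and $g(\theta)\le f_i(\theta)+3\varepsilon$.*

*(b) Under S.3, for all $\vartheta\in\Theta$ and $0<t<\min(1,\rho)$,*

$$\|\nabla g(\vartheta)-\nabla f_i(\vartheta)\|\le\frac{g(\vartheta)-f_i(\vartheta)}{t}+\frac{Lt}{2}.$$

*Proof.* See Appendix A.1. $\square$

The error $\varepsilon$ does not appear in (b), so the same inequality applies to every stored surrogate, however old or inaccurate. The lift is used only in the analysis and never has to be computed.

**Theorem 1** (KM, Theorem 1). *Assume M1–M4, S.1 and S.2, and let $(\theta^k)$ be produced by Algorithm 1. Almost surely:*

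*(i) $f(\theta^k)$ converges to a finite limit.*

*(ii) Under S.3, $(\theta^k)$ satisfies the Asymptotic Stationary Point Condition.*

*Proof.* See Appendix A.2. $\square$

**Remark 1.** We assume neither compactness of $\Theta$, nor convexity of the surrogates, nor Lipschitz continuity of $\nabla f$. We also drop KM's requirement that $(M_k)$ be nondecreasing. Two hypotheses are written as their proof uses them.

- KM state majorization on $\Theta$ only, but their inequality (49) applies it at a point that may lie outside $\Theta$. Condition S.3 asks for an arbitrarily small margin around $\Theta$. When $\Theta=\mathbb R^n$, it is just their smoothness assumption. It also holds for the majorizing first-order surrogates of [Mairal, 2015].
- Their M3 takes a limit in $k$ of quantities that depend on $\theta$ but not on $k$. Their estimates (37)–(39) treat these quantities as uniformly bounded, which is our M3.

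Section 3 shows that neither clarification can be omitted. Appendix B covers two other readings: assuming their (49) outright, and bounding the Monte Carlo constants only along the trajectory.

## 3 Examples

### 3.1 Majorization on the constraint set alone

Without the margin in S.3, conclusion (ii) can fail even for exact surrogates. Take $\Theta=[0,1]$, $N=2$, $p=1$, $\theta^0=0$, and

$$f_1(x)=f_2(x)=\varphi(x)\triangleq x^2(x-1),\qquad f_{i,\theta}(x)=\varphi(x)+2(1-\theta)(1-x)(x-\theta)^2.$$

Let $r_{i,\theta}(z,\cdot)=f_{i,\theta}$. Then M1–M3, S.1 and S.2 hold, and the gaps have uniformly Lipschitz gradients on every bounded interval. Note that $f_{i,0}=-\varphi$ and $f_{i,1}=\varphi$.

Step 3 allows any minimizer. When both stored functions are $-\varphi$, their sum is $2x^2(1-x)$, and we choose the minimizer $1$. When one is $\varphi$ and the other is $-\varphi$, their sum vanishes, and we choose $0$.

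Iteration 1 ends in the first state. The first state always leads to the second. The second returns to the first with probability $1/2$, and otherwise stays unchanged. Thus $\theta^k=1$ infinitely often, almost surely, while $s(1)=-2$.

### 3.2 Monte Carlo constants that are only pointwise finite

If $C$ in M3 may depend arbitrarily on $\theta$, both conclusions can fail. Take $\Theta=[0,1]$, $N=p=1$ and $f(x)=f_{1,\theta}(x)=x$, so that S.1–S.3 hold. Fix batch sizes satisfying M4 and a nonconvergent sequence of distinct points $x_0,x_1,\dots$ in $(0,1)$. Start at $\theta^0=x_0$.

At $\theta=x_{k-1}$, use independent Bernoulli draws of mean $\eta_k=2^{-k-1}/M_k$, and set

$$r_{1,\theta}(z,x)=\frac{z}{\eta_k}\,x+\Big(1-\frac{z}{\eta_k}\Big)(x-x_k)^2.$$

At all other $\theta$, set $r_{1,\theta}(z,x)=x$. In each case the mean is $f$. For fixed $\theta$, both $r_{1,\theta}$ and its derivative are affine in $z$ with bounded coefficients. Hence $\mathbb E_{1,\theta}[\varepsilon]\le C(\theta)M^{-1/2}$ with $C(\theta)<\infty$.

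With probability at least $1-\sum_{k\ge1}M_k\eta_k=1/2$, every draw after initialization is zero. On that event $\theta^k=x_k$ for all $k$, so $f(\theta^k)$ does not converge and $s(\theta^k)=-1$.

## 4 Conclusion

After lifting, MISSO is an incremental MM scheme with true upper bounds, which miss the objective at their sampling points by summable amounts. Its convergence follows from one pathwise inequality and its expectation. The table shows what becomes of each step of the original proof.

| Step in KM | In the present proof |
|---|---|
| Convergence lemma, (22)–(28) | A bounded monotone sequence |
| Two aggregates and their error decomposition, (29)–(32) | One aggregate |
| Law of the refresh times and double summation, (34)–(40) | Not needed |
| Second error analysis for gradients, (42) | Not needed |

## References

E. Buser, J. Chung, H. Díaz, and A. K. Saibaba. A majorization-minimization with Monte Carlo approach for hyperparameter estimation. arXiv:2605.13620, 2026.

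O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146:37–75, 2014.

B. Karimi and E. Moulines. MISSO: Minimization by incremental stochastic surrogate for large-scale nonconvex optimization. Manuscript.

B. Karimi, H.-T. Wai, E. Moulines, and M. Lavielle. On the global convergence of (fast) incremental expectation maximization methods. In *NeurIPS*, 2019. arXiv:1910.12521.

B. Karimi, H.-T. Wai, E. Moulines, and P. Li. Minimization by incremental stochastic surrogate optimization for large scale nonconvex problems. In *ALT*, PMLR 167:606–637, 2022.

J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM Journal on Optimization*, 25(2):829–855, 2015. arXiv:1402.4419.

A. Mensch, J. Mairal, B. Thirion, and G. Varoquaux. Stochastic subsampling for factorizing huge matrices. arXiv:1701.05363, 2017.

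S. Naderi Parizi, K. He, R. Aghajani, S. Sclaroff, and P. Felzenszwalb. Generalized majorization-minimization. arXiv:1506.07613, 2015.

W. Powell and H. Lyu. Stochastic optimization with arbitrary recurrent data sampling. In *ICML*, PMLR 235, 2024. arXiv:2401.07694.

H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pages 233–257. Academic Press, 1971.

## A Proofs

### A.1 Proof of Lemma 1

Write $h=h_{i,\theta}$. By (2),

$$h+\varepsilon\;\le\;g-f_i\;\le\;h+3\varepsilon\qquad\text{on }\Theta.\tag{3}$$

Together with S.2, this gives (a). For (b), S.3 and Taylor's inequality give, for every unit vector $u$,

$$0\le h(\vartheta-tu)\le h(\vartheta)-t\langle\nabla h(\vartheta),u\rangle+Lt^2/2.$$

Hence $\|\nabla h(\vartheta)\|\le h(\vartheta)/t+Lt/2$. Since $t<1$,

$$\|\nabla g(\vartheta)-\nabla f_i(\vartheta)\|\le\|\nabla h(\vartheta)\|+\varepsilon\le\frac{h(\vartheta)+\varepsilon}{t}+\frac{Lt}{2},$$

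and the first inequality in (3) finishes the proof. $\square$

### A.2 Proof of Theorem 1

Let $e_k$ be the sum of the errors of the surrogates newly sampled at iteration $k$, with $k=0$ denoting initialization. Put $S\triangleq\sum_{k\ge0}e_k$. By M3 and M4, $\mathbb E[S]\le NC\sum_kM_k^{-1/2}<\infty$.

Let $g_i^k$ be the lift of $\hat a_i^k$, so that $g_i^k=g_i^{k-1}$ for $i\notin I_k$. Set

$$G_k\triangleq\sum_{i=1}^Ng_i^k,\qquad d_i^k\triangleq g_i^k(\theta^k)-f_i(\theta^k)\ge0,\qquad D_k\triangleq\sum_{i=1}^Nd_i^k.$$

Lifting only adds constants, so $\theta^k$ minimizes $G_k$ over $\Theta$ for $k\ge1$. Applying Lemma 1(a) to the refreshed components gives

$$G_k(\theta^k)\le G_k(\theta^{k-1})\le G_{k-1}(\theta^{k-1})-\sum_{i\in I_k}d_i^{k-1}+3e_k.\tag{4}$$

Lemma 1(a) also gives $G_k(\theta^k)\ge f_*$ and $G_0(\theta^0)\le f(\theta^0)+3e_0$. Summing (4) therefore yields

$$\sum_{k\ge1}\sum_{i\in I_k}d_i^{k-1}\le f(\theta^0)-f_*+3S.$$

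The terms on the left are nonnegative, and the event $\{i\in I_k\}$ has probability $p/N$ and is independent of $d_i^{k-1}$. Taking expectations,

$$\frac pN\,\mathbb E\Big[\sum_{k\ge0}D_k\Big]\le f(\theta^0)-f_*+3\,\mathbb E[S]<\infty.\tag{5}$$

Thus, almost surely, $S<\infty$ and $D_k\to0$. Fix such an outcome.

#### A.2.1 Proof of (i)

By (4), the sequence $G_k(\theta^k)-3\sum_{j\le k}e_j$ is nonincreasing, and it is bounded below by $f_*-3S$. Hence $G_k(\theta^k)$ converges, and so does $f(\theta^k)=G_k(\theta^k)-D_k$. $\square$

#### A.2.2 Proof of (ii)

Since $\theta^k$ minimizes $G_k$ over the convex set $\Theta$, we have $\langle\nabla G_k(\theta^k),\vartheta-\theta^k\rangle\ge0$ for all $\vartheta\in\Theta$. For $0<t<\min(1,\rho)$, the Cauchy–Schwarz inequality and Lemma 1(b) then give

$$s(\theta^k)\ge-\|\nabla G_k(\theta^k)-\nabla f(\theta^k)\|\ge-\frac{D_k}{t}-\frac{NLt}{2}.\tag{6}$$

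Let $k\to\infty$, and then $t\to0$. $\square$

## B Other readings of the assumptions

This appendix is not needed for Theorem 1. It shows that the same proof covers the two alternatives mentioned in Remark 1.

**Assuming KM's inequality (49) in place of S.3.** Let $H_k$ be the sum of the exact gaps $h_{i,\theta}$ underlying the $N$ surrogates stored at iteration $k$. Suppose only that

$$\|\nabla H_k(\theta^k)\|^2\le2L'H_k(\theta^k)$$

for some constant $L'$ and all $k$. By (3), both $H_k(\theta^k)$ and the sum of the stored errors are at most $D_k$. The first inequality in (6) therefore gives $s(\theta^k)\ge-\sqrt{2L'D_k}-D_k$, and (ii) follows.

**Bounding the Monte Carlo constants along the trajectory.** Suppose that M3 holds with a finite measurable function $C(\theta)$ in place of $C$, and that $\sup_kC(\theta^k)<\infty$ almost surely. For an integer $c\ge C(\theta^0)$, let $T\triangleq\inf\{k:C(\theta^k)>c\}$.

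The event $\{k\le T\}$ is determined before iteration $k$, and on it $C(\theta^{k-1})\le c$. Hence $\mathbb E[\sum_{k\le T}e_k]\le Nc\sum_kM_k^{-1/2}<\infty$. Summing (4) over $1\le k\le T$ and taking expectations as in (5) gives $\mathbb E[\sum_{k<T}D_k]<\infty$.

Consequently $S<\infty$ and $D_k\to0$ almost surely on $\{T=\infty\}$. The union of these events over $c$ has probability one, and Sections A.2.1 and A.2.2 apply unchanged.
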